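# On Local and Global Observability of Ultrawideband-aided Inertial Networks from Finitely Many Ranges under Generic Motion

Claude

*Autonomous unpublished manuscript*

## Abstract

A tightly-coupled ultrawideband (UWB) inertial system receives its ranges one at a time. From them it must recover the navigation state, the biases of the inertial measurement unit (IMU), and the spatial and temporal offsets between the two sensors. In a network, every mobile unit brings these 19 unknowns, and the anchor positions may be unknown as well.

This report determines exactly which finite ranging schedules fix all the unknowns, locally and globally, up to the unavoidable changes of world frame. The model is noise-free, with constant biases, known gravity, one UWB clock and no ranges between anchors. The motion, the timestamps and the horizontal anchor positions are generic. Both criteria are combinatorial and can be tested in polynomial time. We also show that the temporal offset of a unit is almost surely unique exactly when the unit takes part in a redundant range, and that its biases and spatial offset are then unique too. For one unit and two surveyed anchors not on a common vertical line, twenty ranges, at least two to each anchor, almost surely determine the entire state. Nineteen do not guarantee this.

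## 1 Introduction

A UWB-aided inertial system integrates IMU readings and corrects the result with distances to other radios. The radio is displaced from the IMU, and the two sensors use different clocks. Both offsets have to be recovered along with the state.

Goudar [1] and Goudar and Schoellig [2] gave sufficient conditions for this. With three non-collinear surveyed anchors, a radio outside their plane and excitation of all IMU axes, the state is locally weakly observable. The temporal offset is treated by a separate local argument. The analysis differentiates continuous outputs, so it does not say how many ranges are needed or between which radios. It also does not exclude a distant state that explains the same data.

We answer these questions for any number of mobile units, surveyed anchors and unsurveyed anchors, in the noise-free, generic setting of Section 2.

- **Calibration (Theorem 1).** The ten calibration parameters of a unit are almost surely unique if the unit takes part in a redundant range. Otherwise each of them is ambiguous with positive probability.
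- **Local observability (Theorem 2).** The rank of the observability matrix is given by an explicit count on the schedule.
- **Global observability (Theorem 3).** The solution is almost surely unique, up to a change of frame, exactly when the count holds strictly and a planar graph on the anchors passes a closure test.

Although the network is three-dimensional, the only geometry left in the criteria is planar. The reason is that redundant ranges to anchors tie a unit to the direction of gravity.

Several earlier results are close to ours. Jung [3] reports that one fixed anchor leaves yaw unobservable and that a second removes this freedom. Sifour, Berkane and Tayebi [4] design a single-range observer for an unbiased IMU with an additional vector sensor. Kelly [5] uses the Galilean group to find minimal sets of position, pose or full-state measurements for local identifiability of a delay on one vehicle. Motions that defeat delay estimation are described in [5, 6], so some assumption on the motion is necessary. For general analytic models with $r$ parameters, Sontag [7] shows that $2r+1$ generic experiments distinguish whatever can be distinguished.

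Our criteria are modelled on the theorems of Tay [8] and of Connelly, Jordán and Whiteley [9] for rigid bodies joined by bars. Those theorems do not apply here, because unknown biases and offsets deform each trajectory, and because many ranges share one anchor. Recovery of parametric trajectories from sampled distances is studied in [10]. The planar problem in Theorem 3 is an orientation-preserving version of the registration problem of Singh and Chaudhury [11].

## 2 System Modelling

The network consists of $n\ge1$ mobile *units*, $m_0$ surveyed anchors and $m$ unsurveyed anchors. Each unit carries an IMU and a radio. Anchor $k$ is at rest at $q_k\in\mathbb R^3$.

### 2.1 System parameterization

Unit $i$ is described by
$$x_i=\big(p_i(0),\,v_i(0),\,R_i(0),\;b_{a,i},\,b_{\omega,i},\,\ell_i,\,\tau_i\big).$$
The first three entries are the initial position, velocity and orientation of the IMU, with $R_i(0)\in SO(3)$. The other ten scalars are the *calibration parameters*: the two biases, the spatial offset $\ell_i\in\mathbb R^3$ and the temporal offset $\tau_i\in(-\bar\tau,\bar\tau)$.

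The state $x$ collects all $x_i$ and the unsurveyed anchor positions. It ranges over a connected manifold $X$ of dimension $d=19n+3m$.

### 2.2 Gyroscope and accelerometer model

The readings $a_{m,i}$ and $\omega_{m,i}$ are known smooth functions of IMU time $s\in[0,S]$, where $S>2\bar\tau$. The true specific force and angular rate are
$$a_i=a_{m,i}-b_{a,i},\qquad \omega_i=\omega_{m,i}-b_{\omega,i}.$$
We collect all readings in $u:[0,S]\to\mathbb R^{6n}$. As in the analysis of [1], noise is neglected and the biases are constant.

### 2.3 Motion model

With $g\ne0$ the known vertical gravity vector,
$$\dot p_i=v_i,\qquad \dot v_i=R_ia_i-g,\qquad \dot R_i=R_i[\omega_i]_\times. \tag{1}$$

### 2.4 Observation model

At UWB time $t$, the radio of unit $i$ is at
$$y_i(t)=p_i(t-\tau_i)+R_i(t-\tau_i)\,\ell_i .$$
For an anchor, put $y_k(t)=q_k$.

A *schedule* $E$ is a finite multiset of *ranges*. Each range $e=ij$ joins a unit to another unit or to an anchor, and has its own known timestamp $t_e\in(\bar\tau,S-\bar\tau)$. Every unit and every anchor occurs in $E$. The observation is
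$$h_e=\tfrac12\|r_e\|^2,\qquad r_e=y_i(t_e)-y_j(t_e). \tag{2}$$

An *instance* is a triple $(u,x,t)$ of readings, true state and timestamps. A *solution* is any $\tilde x\in X$ that gives the same observations as $x$ for the same $u$ and $t$.

### 2.5 Excitation model

We make "generic" precise by drawing the instance at random. Let
$$u=u^0+\sum_{k\ge0}\zeta_k\varphi_k, \tag{3}$$
where $u^0$ is any smooth nominal signal and the $\zeta_k\in\mathbb R^{6n}$ are independent standard Gaussian vectors. The smooth scalar functions $\varphi_k$ have dense span in $C[0,S]$ and satisfy $\sum_k\|\varphi_k\|_{C^r}<\infty$ for every $r$. An example is $\varphi_k(s)=\varepsilon e^{-k}\cos(\pi ks/S)$, with $\varepsilon>0$ arbitrarily small. The random term represents real motion that the IMU records.

Independently, $(x,t)$ has an everywhere positive density. All probabilities refer to this model.

Theorems 2 and 3 also use the following assumption. It places no restriction on anchor heights.

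**(A)** The horizontal coordinates of the surveyed anchors are algebraically independent over $\mathbb Q$. If $m=0$, it is enough that no two anchors lie on a common vertical line.

## 3 Observability and Identifiability analysis

For $F\subseteq E$, let $J_F$ be the Jacobian of $(h_e)_{e\in F}$ with respect to $x$. Thus $J=J_E$ is the observability matrix of the schedule. Let $\rho(F)$ be the largest rank of $J_F$ over all instances. This rank is attained almost surely (Lemma 1). A range $e$ is *redundant* if $\rho(E-e)=\rho(E)$.

The analysis rests on one fact: a redundant range can be satisfied only through a symmetry of the motion model. We prove this first and derive the three theorems from it.

Three ideas are borrowed from rigidity theory. The transfer of a row dependency from the true configuration to any other solution is due to Connelly [12]. The form of the rank formula follows Lovász's theorem on generic points in subspaces [13]. The necessity of redundancy, and the use of degree theory to find a second solution, go back to Hendrickson [14] and to Gortler, Healy and Thurston [15]. The step specific to inertial sensing is Lemma 3, which reads all ten calibration parameters from the sensitivity of one row dependency to the IMU signals.

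### 3.1 Symmetries and redundant ranges

For $\gamma=(Q,\nu,c)\in SO(3)\times\mathbb R^3\times\mathbb R^3$, define
$$\gamma_t(y)=Q\big(y+\tfrac12gt^2\big)-\tfrac12gt^2+\nu t+c .$$
These maps form a 9-dimensional group $\mathcal G$, the Galilean group without time shifts, written for a frame with gravity.

Replacing $p_i(s)$ by $\gamma_{s+\tau_i}(p_i(s))$ and $R_i$ by $QR_i$ preserves (1) and turns $y_i(t)$ into $\gamma_t(y_i(t))$. We denote the resulting state by $\gamma x_i$. Two states of a unit with equal calibration parameters are related by exactly one $\gamma$.

Call $\gamma$ *level* if $Qg=g$ and $\nu=0$. A level motion is a yaw followed by a translation. For any fixed point $q$, the path $\gamma_t(q)$ is constant exactly when $\gamma$ is level.

The *gauge group* is $\mathcal G$ if there are no anchors. Otherwise it is the group of level motions that fix all surveyed anchors. It acts freely and properly on $X$ and preserves every range. Its dimension is
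$$\kappa=\begin{cases}9&\text{if there are no anchors,}\\4&\text{if } m_0=0<m,\\1&\text{if } m_0=1,\\0&\text{if } m_0\ge2 \text{ and (A) holds.}\end{cases}$$
A schedule is *globally observable* if almost surely every solution is a gauge copy of $x$. It is *locally observable* if almost surely this holds for all solutions near $x$.

We say that $\tilde x$ is *welded* at a range $e$ in the following cases:

- $e$ joins units $i$ and $j$, and $\tilde x_i=\gamma x_i$, $\tilde x_j=\gamma x_j$ for one $\gamma\in\mathcal G$;
- $e$ joins unit $i$ to anchor $k$, and $\tilde x_i=\gamma x_i$, $\tilde q_k=\gamma(q_k)$ for one level $\gamma$. For a surveyed anchor, $\tilde q_k$ means $q_k$.

A state welded at $e$ satisfies that range. For redundant ranges the converse holds.

**Proposition 1.** *Almost surely, every solution is welded at every redundant range.*

*Proof.* A redundant range $e$ lies in a minimal set $F$ with $\rho(F)<|F|$. Every solution for $E$ is a solution for $F$, so we may assume $E=F$ and discard the units and anchors that do not occur. Almost surely, $J$ then has rank $|E|-1$, and $w^TJ=0$ for a vector $w$ with no zero entry.

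**Step I.** Freeze $t$ and all coefficients in (3) except one scalar $\zeta$. Apply Lemma 2 to the smooth map $(\zeta,x)\mapsto(\zeta,h)$, whose rank is at most $1+\rho(E)$. By Fubini's theorem, almost surely the derivative of this map has the same image at $x$ as at every solution $\tilde x$. The exceptional event is measurable, being the projection of an $F_\sigma$ set along the $\sigma$-compact space $X$.

Equality of the images gives
$$\operatorname{im}J(\tilde x)=\operatorname{im}J(x),\qquad \partial_\zeta h(\tilde x)-\partial_\zeta h(x)\in\operatorname{im}J(x). \tag{4}$$
There are countably many coefficients, and the $\varphi_k$ have dense span. Hence, almost surely, every solution satisfies
$$w^TD_uh(\tilde x)\,\delta u=w^TD_uh(x)\,\delta u\quad\text{for all continuous }\delta u. \tag{5}$$

**Step II.** By Lemma 3, equation (5) forces $\tilde x$ to have the true calibration parameters. Thus $\tilde x_i=\gamma_ix_i$ for every unit, and $\tilde x$ is described by $\theta=((\gamma_i),(\tilde q_k))$.

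**Step III.** Condition on $x$. For a range $f$, let $\pi_f$ consist of its timestamp and the true positions of its one or two mobile endpoints. By Lemma 1(c), the $\pi_f$ have a joint density. The range equation is $P_f(\theta,\pi_f)=0$, where
$$P_f=\|\gamma_{i,t}(y)-\gamma_{j,t}(y')\|^2-\|y-y'\|^2\quad\text{or}\quad P_f=\|\gamma_{i,t}(y)-\tilde q_k\|^2-\|y-q_k\|^2 .$$
This is a polynomial in $\pi_f=(t,y,y')$ or $\pi_f=(t,y)$.

Fix $\pi_f$ for all $f\ne e$, and let $\Sigma$ be the set of $\theta$ that solve those equations. Choose a countable dense subset $\Sigma_0\subseteq\Sigma$. It does not depend on $\pi_e$. Almost every $\pi_e$ therefore avoids the zeros of every nonzero polynomial $P_e(\theta,\cdot)$ with $\theta\in\Sigma_0$. By density and continuity, such a $\pi_e$ has the following property:

> If $P_e(\cdot,\pi_e)$ vanishes on a neighbourhood of $\theta$ in $\Sigma$, then $P_e(\theta,\cdot)$ is the zero polynomial.

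The property is semialgebraic in the data, so it holds almost surely by Fubini's theorem.

Now let $\theta$ describe a solution $\tilde x$. By (4), the rows of $J_{E-e}(\tilde x)$ are independent. The rank of $J$ never exceeds $|E|-1$, so near $\tilde x$ the function $h_e$ is constant on the level set of the other ranges. The property applies, and $P_e(\theta,\cdot)\equiv0$.

If $e$ joins two units, setting $y=y'$ gives $\gamma_i=\gamma_j$. If $e$ ends at an anchor, setting $y=q_k$ gives $\gamma_{i,t}(q_k)=\tilde q_k$ for all $t$, so $\gamma_i$ is level. In both cases $\tilde x$ is welded at $e$. ∎

### 3.2 Identifiability of the temporal offset

The next theorem does not require the network as a whole to be observable.

**Theorem 1.** *For each unit $i$, the following are equivalent:*

- **(T1)** *unit $i$ takes part in a redundant range;*
- **(T2)** *almost surely, every solution has the true temporal offset, spatial offset and biases of unit $i$;*
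- **(T3)** *there is a calibration parameter of unit $i$, for example $\tau_i$, that almost surely has its true value in every solution.*

*Proof.* Proposition 1 shows that (T1) implies (T2), and (T2) clearly implies (T3).

Suppose that (T1) fails, and let $\chi$ be any calibration parameter of unit $i$. By Lemma 1(b), for each $F$ the row $d\chi$ either lies in the row space of $J_F$ almost surely, or lies outside it almost surely.

Near $x$, the solutions almost surely form a manifold with tangent space $\ker J$, by the constant rank theorem. If $d\chi$ is outside the row space of $J$, then $\chi$ varies on this manifold.

Otherwise, write $d\chi=\sum_fw_fJ_f$ at an instance where all these ranks are maximal. Only ranges at unit $i$ depend on $\chi$, so $w_e\ne0$ for some range $e$ at that unit. Since $e$ is not redundant, $d\chi$ is outside the row space of $J_{E-e}$. Thus, almost surely, some $\xi\in\ker J_{E-e}$ has $d\chi\,\xi\ne0$, and hence $J_e\xi\ne0$. By Lemma 4, a solution with a different value of $\chi$ exists with positive probability. So (T3) fails. ∎

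### 3.3 Observability of a tightly-coupled UWB-IMU network

#### 3.3.1 Rigidity in the plane

Place the vertices of a graph $H$ at planar points with algebraically independent coordinates. Let $\operatorname{rk}_2(H)$ be the rank of the Jacobian of its squared edge lengths. A graph on $v\ge2$ vertices is *rigid* if this rank is $2v-3$. A *circuit* is a minimal set of edges with dependent rows. A graph with at least two edges and no isolated vertex is *M-connected* if every two edges lie in a common circuit.

We use the following published facts.

- **(F1)** [16, 17] A circuit on $v$ vertices has $2v-2$ edges. A nonempty independent edge set on $v$ vertices has at most $2v-3$. Complete graphs on at least four vertices are M-connected. M-connected graphs are rigid, and rigid graphs on at least three vertices are 2-connected.
- **(F2)** [17, 18] The edges of a graph split into *M-components*: its maximal M-connected subgraphs and the single edges that lie in no circuit. The rank is additive over them. The rank and the M-components can be computed in polynomial time.
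- **(F3)** [19] Suppose two vertices of an M-connected graph are joined by three internally disjoint paths. Then every planar placement with the same edge lengths as the generic one also preserves the distance between these two vertices.

#### 3.3.2 Local observability

Let $F\subseteq E$. The units occurring in $F$ split into *clusters*, the connected components formed by the unit-to-unit ranges of $F$. For a cluster $C$, let $A(C)$ be the set of anchors that it ranges in $F$. Let $G_F$ be the graph on all anchors in which each $A(C)$, and also the set of surveyed anchors, is made a clique. Define
$$z(F)=19n_0+9c_0+c_1+f_1+f_2, \tag{6}$$
where

- $n_0$ is the number of units that do not occur in $F$;
- $c_j$ is the number of clusters with $|A(C)|=j$;
- $f_1$ is the number of components of $G_F$ without a surveyed anchor;
- $f_2=2(m+m_0)-\operatorname{rk}_2(G_F)-\min(2m_0,3)$.

The number $z(F)$ counts the freedoms left when every range in $F$ is welded.

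**Theorem 2.** *Under (A), the observability matrix almost surely has rank*
$$\rho(E)=\min_{F\subseteq E}\big\{\,|E\setminus F|+d-z(F)\,\big\}. \tag{7}$$
*The same formula holds for every subset of $E$ and can be evaluated in polynomial time. The schedule is locally observable if and only if*
$$|E\setminus F|\ge z(F)-\kappa\quad\text{for every }F\subseteq E. \tag{8}$$

*Proof.* **Step I.** The states welded at $e$ form an embedded submanifold through $x$. Indeed, the variables of the two endpoints run through the orbit of a closed subgroup of $\mathcal G$, and all other variables are free. Let $Z_e$ be its tangent space at $x$, and put $Z(F)=\bigcap_{e\in F}Z_e$. We claim that $\dim Z(F)=z(F)$ almost surely.

An element of $Z(F)$ consists of arbitrary variations of the $n_0$ unused units, one infinitesimal Galilean motion for each cluster, and velocities of the anchors. If $A(C)$ is nonempty, the motion of $C$ must be level and must match the anchor velocities on $A(C)$. Surveyed anchors have velocity zero.

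Project $Z(F)$ to the anchor velocities. The infinitesimal level motions that vanish at one point form a line. Only zero vanishes at two points on different verticals. The kernel of the projection therefore has dimension $19n_0+9c_0+c_1$.

The image splits into vertical and horizontal parts. The vertical velocities are constant on components of $G_F$ and zero at surveyed anchors, which gives dimension $f_1$. The horizontal velocities are the infinitesimal flexes of $G_F$ that vanish at surveyed anchors. All flexes form a space of dimension $2(m+m_0)-\operatorname{rk}_2(G_F)$, and their restrictions to the surveyed clique form a space of dimension $\min(2m_0,3)$. This gives $f_2$. If $m=0$, the image is zero and $f_1=f_2=0$, so algebraic independence is not needed.

**Step II.** Welded states satisfy their ranges, so $Z(F)\subseteq\ker J_F$. Hence
$$\rho(E)\le|E\setminus F|+\rho(F)\le|E\setminus F|+d-z(F).$$

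**Step III.** Let $F^*$ be the set of redundant ranges. Every row dependency is supported on $F^*$. Hence $\rho(E)=|E\setminus F^*|+\rho(F^*)$, and each range of $F^*$ is redundant within $F^*$.

By Proposition 1, every solution for $F^*$ is welded at all ranges of $F^*$. Near $x$, these solutions form a manifold with tangent space $\ker J_{F^*}$. Thus $\ker J_{F^*}=Z(F^*)$, and $F^*$ attains equality in (7). Steps I to III apply unchanged to any subset of $E$.

**Step IV.** The solutions near $x$ form a manifold of dimension $d-\rho(E)$ that contains the gauge orbit. Local observability is therefore equivalent to $\rho(E)=d-\kappa$, which is (8).

Finally, $d-z(F)$ is the codimension of an intersection of subspaces, so it is submodular in $F$. It is computable by (F2). Submodular functions can be minimized in polynomial time [20]. ∎

In particular, condition (T1) can be tested in polynomial time under (A).

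#### 3.3.3 Global observability

Suppose there are at least two anchors. The *anchor family* consists of the sets $A(C)$ for the clusters of $E$, together with the set of surveyed anchors. Sets with fewer than two elements are omitted.

Give each member of the family two new vertices of its own, and let $H$ be the graph in which every member is a clique. Apply the following operations until none changes anything, completing each enlarged member to a clique.

- **(P1)** Replace two members that share at least two vertices by their union.
- **(P2)** Add an edge between two vertices that are joined by three internally disjoint paths within one M-component of $H$.
- **(P3)** Add to a member any vertex that is adjacent to three of its vertices.

The family *closes up* if a single member remains.

**Theorem 3.** *Under (A), a schedule is globally observable if and only if:*

- **(C1)** *$|E\setminus F|\ge z(F)-\kappa+1$ for every $F\subsetneq E$; and*
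- **(C2)** *there are fewer than two anchors, or the anchor family closes up.*

*This can be decided in polynomial time. If (C1) holds and (C2) fails, a solution that is not a gauge copy exists almost surely.*

*Proof.* **Step I.** By Theorem 2, (C1) says that $\rho(E-e)=d-\kappa$ for every $e$. Equivalently, the schedule is locally observable and every range is redundant.

Local observability is clearly necessary. Suppose that some $e$ is not redundant. Then almost surely there is $\xi\in\ker J_{E-e}$ with $J_e\xi\ne0$, and this $\xi$ is not tangent to the gauge orbit. Apply Lemma 4 with $\chi$ the quotient map by the gauge group. With positive probability, some solution is not a gauge copy. Thus (C1) is necessary, and we assume it from now on.

**Step II.** By Proposition 1, the solutions are almost surely exactly the states welded at every range. A solution therefore moves each cluster $C$ by one $\gamma_C\in\mathcal G$. If $A(C)$ is nonempty, then $\gamma_C$ is level and carries those anchors with it.

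Since $F^*=E$, the proof of Theorem 2 gives $z(E)=\kappa$. With no anchors, (6) gives $c_0=1$. With one anchor, $f_1+f_2=\kappa-1$, so $c_0=0$ and $c_1=1$. In both cases there is a single cluster, and every solution is a gauge copy.

**Step III.** Suppose there are at least two anchors. Then $f_2\ge3-\min(2m_0,3)$, and $f_1\ge1$ if $m_0=0$. These lower bounds add up to $\kappa$. Hence $z(E)=\kappa$ forces $c_0=c_1=0$ and makes $G_E$ rigid, and in particular connected.

Call a new placement of the horizontal anchor positions a *fit* if it is an orientation-preserving isometry on each member of the anchor family. Call it *trivial* if one such isometry serves for all members.

Every solution induces a fit. If that fit is trivial, all $\gamma_C$ have the same horizontal part, because each cluster ranges two anchors. They also have the same vertical shift, because $G_E$ is connected. The solution is then a gauge copy.

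Conversely, take a nontrivial fit. Compose it with an orientation-preserving isometry so that it fixes the surveyed anchors, and keep all heights unchanged. This defines level motions $\gamma_C$, and hence a solution that is not a gauge copy.

If $m>0$, the horizontal positions are almost surely algebraically independent, and Lemma 5 shows that all fits are trivial exactly when (C2) holds. If $m=0$, one member contains all anchors. Then every fit is trivial, and (C2) holds by (P1).

Condition (C1) is tested by $|E|$ evaluations of (7). Each of (P1) to (P3) removes a member, adds an edge or enlarges a member, so the closure also takes polynomial time. ∎

#### 3.3.4 Minimal schedules

Let $N=|E|$, and let $N_k$ be the number of ranges to anchor $k$.

**Corollary 1.** *Under (A), the following conditions are necessary and sufficient.*

| Network | Gauge | Locally observable | Globally observable |
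|---|---|---|---|
| One unit, two or more anchors, all surveyed | none | $N\ge19$ | $N\ge20$ and every $N_k\le N-2$ |
| One unit, one anchor, surveyed | yaw about the anchor | $N\ge18$ | $N\ge19$ |
| One unit, $m$ anchors, all unsurveyed | level motions | $N\ge3m+15$ and every $N_k\ge3$ | $N\ge3m+16$ and every $N_k\ge4$ |
| Two units, no anchors | $\mathcal G$ | $N\ge29$ | $N\ge30$ |

*More generally, consider a network without anchors. It is locally observable if and only if every partition of its units into $a$ singletons and $b$ larger parts, with $a+b\ge2$, is crossed by at least $19a+9b-9$ ranges. It is globally observable if and only if all these inequalities are strict.*

*Proof.* Condition (C2) is automatic in all these cases. In the first two rows, $z(F)$ equals $19$, $1$ or $0$ according as $F$ reaches no anchor, one anchor or more. In the third row, $z(\emptyset)=19+3m$, and $z(F)=4+3j$ if a nonempty $F$ misses $j$ anchors.

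Without anchors, $z(F)=19a+9b$ for the partition into unused units and clusters. Every range crossing that partition lies outside $F$. Conversely, the set $F$ of ranges inside the parts of any partition has $z(F)\ge19a+9b$. Substitution in (8) and (C1) gives the claims. ∎

The first row is the setting of [1]. Two anchors are enough, the conclusion is global, and the temporal offset is recovered jointly with the rest of the state.

**Condition (C2) cannot be dropped.** Take three unsurveyed anchors and three units, each ranging a different pair of anchors at least eleven times per anchor. By the third row of the table, all ranges are redundant. Since $z(E)=4$, condition (C1) holds. Yet the mirror image of the anchor triangle in a vertical plane gives a second solution, however many further ranges these pairs supply.

**Generic timestamps cannot be dropped.** Let $n\ge39$ units without anchors range once per pair. Each part of a partition meets at least $38$ crossing ranges, so Corollary 1 gives global observability. Now take timestamps of the special form $t_{ij}=\alpha_i+\alpha_j$, which may all be distinct. Translate unit $i$ by $(\alpha_it-\alpha_i^2)c$ for a fixed vector $c$. At time $t_{ij}$ both endpoints move by $\alpha_i\alpha_jc$, so no range changes, whatever the motion.

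The results concern uniqueness and do not bound sensitivity to noise. For a locally observable schedule that violates (C1), we prove ambiguity on an open set of instances, and do not claim it for almost all instances.

## A Lemmas and their proofs

**Lemma 1.**

(a) *Every nonempty open set of instances has positive probability, where $u$ carries the uniform norm.*

(b) *Each $J_F$ almost surely attains its largest rank. The same holds after appending the differential of a calibration parameter as a row.*

(c) *Given $x$, distinct timestamps and the gyroscope signals, the positions $y_i(t_e)$ of all mobile endpoints have a joint density.*

(d) *Almost surely, no $\omega_i$ stays on a line through the origin during an interval, and every $r_e$ is nonzero. Moreover, the vectors $R_i(t_e-\tau_i)^Tr_e$ for any two ranges at unit $i$ are linearly independent.*

*Proof.* (a) Finitely many terms of (3) approximate any continuous signal with positive probability. A sufficiently late tail is independent of them and is uniformly small with positive probability.

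(b) Express the Jacobian in a global analytic frame of $X$, and let $D(u,x,t)$ be a minor that is not identically zero. By the standard dependence of (1) on parameters, $D$ is continuous in $u$ for the uniform norm. For fixed $(x,t)$, it is analytic on finite-dimensional affine spaces of signals. For polynomial $u$, it is analytic in $(x,t)$.

Choose a polynomial $u^*$ for which $D(u^*,\cdot,\cdot)$ is not identically zero. Then $D(u^*,x,t)\ne0$ for almost every $(x,t)$. Fix such a pair.

Let $A_K$ be the event that $D$ vanishes for all values of $\zeta_0,\dots,\zeta_K$, with the later coefficients held fixed. Analyticity and Fubini's theorem give $\Pr(D=0)\le\Pr(A_K)$. The events $A_K$ decrease. Their intersection is empty, since $D$ is continuous and the $\varphi_k$ have dense span. Hence $\Pr(D=0)=0$.

(c) The positions are affine in the accelerometer signals, so they are conditionally Gaussian and independent across units. For one unit with sampling times $s_j=t_j-\tau$, the functional $\sum_jf_j\cdot y(t_j)$ depends on $a_m$ through
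$$\int_0^S(R^TM)\cdot a_m\,ds,\qquad M(s)=\sum_j(s_j-s)_+\,f_j .$$
Its variance is zero only if $M\equiv0$. The $s_j$ are distinct points of $(0,S)$, so this forces every $f_j=0$. The Gaussian law is therefore nondegenerate.

(d) For distinct rational $s,s'$, the pair $(\omega_i(s),\omega_i(s'))$ has a density, which gives the first claim. The other claims follow from (c), because the conditioning there fixes the orientations. ∎

**Lemma 2.** *Let $\Phi:\mathcal M\to\mathbb R^N$ be a smooth map on a manifold, with rank at most $r$ everywhere. For almost every point $z$ of rank $r$, every $\tilde z$ with $\Phi(\tilde z)=\Phi(z)$ satisfies $\operatorname{im}D\Phi(\tilde z)=\operatorname{im}D\Phi(z)$.*

*Proof.* By the constant rank theorem, countably many open sets $O$ of the following kind cover the points of rank $r$. After permuting coordinates, $\Phi=(f,f')$, where $f:\mathcal M\to\mathbb R^r$ is a submersion on $O$, and $f'=G\circ f$ on $O$ for a smooth map $G$ on $f(O)$.

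On $f^{-1}(f(O))$, put $\psi=f'-G\circ f$. The map $(f,\psi)$ has rank at most $r$. Consequently, the restriction of $f$ to each hypersurface $\{\psi_j=0,\ D\psi_j\ne0\}$ has rank at most $r-1$. By Sard's theorem, the images of these hypersurfaces and the critical values of $f$ together form a null set $\mathcal N$.

Almost every $z\in O$ has $f(z)\notin\mathcal N$. If $\Phi(\tilde z)=\Phi(z)$ for such a $z$, then $\psi(\tilde z)=0$, so $D\psi(\tilde z)=0$, and $Df(\tilde z)$ is onto. Both images therefore equal the graph of $DG(f(z))$. ∎

**Lemma 3.** *Consider an instance with distinct timestamps and the properties in Lemma 1(d). Let $w^TJ(x)=0$, where $w$ has no zero entry. Then any solution $\tilde x$ satisfying (5) has the same calibration parameters as $x$.*

*Proof.* Fix a unit and drop its index. List its ranges in the order of their sampling times $s_j=t_j-\tau$, for $j=1,\dots,l$. Put
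$$f_j=w_j\big(y(t_j)-y_{\mathrm{other}}(t_j)\big)\ne0 .$$
The columns of $w^TJ=0$ that belong to $p(0)$ give $\sum_jf_j=0$. Hence $l\ge2$.

Perturb the readings of this unit by $(\delta a,\delta\omega)$. From (1),
$$\delta R=[\eta]_\times R,\qquad \eta(s)=\int_0^sR\,\delta\omega,\qquad \delta\ddot p=\eta\times Ra+R\,\delta a,$$
and $\delta y(t_j)=\delta p(s_j)+\eta(s_j)\times R(s_j)\ell$. Exchanging the order of integration gives
$$w^T\delta h=\sum_jf_j\cdot\delta y(t_j)=\int_0^S(R^TM)\cdot\delta a+\int_0^S(R^TK)\cdot\delta\omega,$$
where
$$M(s)=\sum_j(s_j-s)_+f_j,\qquad K(s)=\int_s^S(Ra)\times M+\sum_{s_j>s}\big(R(s_j)\ell\big)\times f_j .$$

Form the same quantities for $\tilde x$, with the same $w$. The ranges agree, so $\|\tilde f_j\|=\|f_j\|\ne0$. By (5) and right-continuity,
$$\tilde R^T\tilde M=R^TM,\qquad \tilde R^T\tilde K=R^TK. \tag{9}$$

*Temporal offset.* The support of $M$ ends at $t_l-\tau$, and that of $\tilde M$ ends at $t_l-\tilde\tau$. Thus $\tilde\tau=\tau$.

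*Gyroscope bias.* On $(s_{l-1},s_l)$, equation (9) gives $\bar f:=R^Tf_l=\tilde R^T\tilde f_l$. Differentiating both expressions gives
$$\dot{\bar f}=-\omega\times\bar f=-\tilde\omega\times\bar f,\qquad\text{so}\qquad(\tilde b_\omega-b_\omega)\times\bar f=0 .$$
If $\bar f$ were constant, $\omega$ would stay on a line, contrary to Lemma 1(d). Since $\bar f$ is continuous with constant nonzero norm, it takes two nonparallel values. Hence $\tilde b_\omega=b_\omega$, and $\tilde R=QR$ for a constant rotation $Q$.

*Accelerometer bias and spatial offset.* Now (9) reads $\tilde M=QM$ and $\tilde K=QK$. The first identity gives $\tilde f_j=Qf_j$ for all $j$. The second then becomes
$$\int_s^S\big(R(b_a-\tilde b_a)\big)\times M+\sum_{s_j>s}\big(R(s_j)(\tilde\ell-\ell)\big)\times f_j=0 .$$
Differentiating on $(s_{l-1},s_l)$ gives $(b_a-\tilde b_a)\times\bar f=0$, so $\tilde b_a=b_a$. The jumps give $(\tilde\ell-\ell)\times R(s_j)^Tf_j=0$ for every $j$. Two of the vectors $R(s_j)^Tf_j$ are independent by Lemma 1(d), so $\tilde\ell=\ell$. ∎

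**Lemma 4.** *Let $e$ be a range and $\chi$ a smooth map from $X$ to a manifold. Suppose that almost surely some $\xi\in\ker J_{E-e}$ has $J_e\xi\ne0$ and $D\chi\,\xi\ne0$. Then with positive probability some solution has $\chi(\tilde x)\ne\chi(x)$.*

*Proof.* Write $e=ij$, where $i$ is a unit. Choose an instance at which such a $\xi$ exists, $J_{E-e}$ has its largest rank, and $t_e$ is strictly the last timestamp. Put $s_*=t_e-\tau_i$. Take an open interval $W$ whose closure lies in $(0,s_*)$ and after all other sampling times of unit $i$.

Add a smooth signal $\delta a$, supported in $W$, to the accelerometer reading of unit $i$. For states near $x$, this leaves all other ranges unchanged and adds to $r_e$ the vector
$$L\,\delta a=\int_W(t_e-\tau_i-s)\,R_i(s)\,\delta a(s)\,ds .$$
The map $L$ is onto $\mathbb R^3$. Let a prime denote differentiation along $\xi$, and write $R_i'=[\eta]_\times R_i$. We claim that $\delta a$ can be chosen so that
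$$r_e+L\,\delta a=0,\qquad r_e'+L'\delta a\ne0. \tag{10}$$

If not, $L'$ vanishes on $\ker L$. Then $L'=BL$ for a constant matrix $B$, and $r_e'=Br_e$. Comparing integrands gives
$$B=[\eta(s)]_\times-\frac{\tau_i'}{s_*-s}\,I\qquad\text{for }s\in W .$$
The trace is constant in $s$, so $\tau_i'=0$ and $B$ is skew-symmetric. Thus $J_e\xi=r_e\cdot Br_e=0$, a contradiction.

Modify the instance as in (10), so that now $r_e=0$ and $r_e'\ne0$. Choose ranges in $E-e$ whose rows form a basis of the row space of $J_{E-e}$. Complete their observations, by functions of the state alone, to local coordinates in which $\xi$ is a coordinate direction $\partial/\partial\sigma$. These remain coordinates for nearby $(u,t)$.

For each nearby instance, let $\Gamma(\sigma)$, $|\sigma|\le\delta$, be the coordinate line with $\Gamma(0)$ equal to its true state. The curve and its tangent depend continuously on the instance. All ranges in $E-e$ are constant along $\Gamma$, since their rank cannot increase. For small $\delta$ and instances close enough, $\chi\circ\Gamma$ is injective.

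At the modified instance, for small $\delta$,
$$h_e(\Gamma(-\delta))>h_e(\Gamma(0)). \tag{11}$$
Change $\delta a$ slightly so that $r_e$ becomes a small positive multiple of the present $r_e'$. Then (11) persists, and in addition $(h_e\circ\Gamma)'(0)>0$.

Both strict inequalities hold on an open set of instances, which has positive probability by Lemma 1(a). On that set, the intermediate value theorem gives $\sigma\in(-\delta,0)$ with $h_e(\Gamma(\sigma))=h_e(\Gamma(0))$. The state $\Gamma(\sigma)$ is the required solution. ∎

**Lemma 5.** *Consider a family of subsets, each with at least two elements, of a planar point set with algebraically independent coordinates. Suppose that the union of the cliques on its members is rigid. Then every fit is trivial if and only if the family closes up, in whatever order (P1) to (P3) are applied.*

*Proof.* Place the added vertices generically. An orientation-preserving planar isometry is determined by its values at two points. Hence each fit extends uniquely to the added vertices, and triviality is unaffected. The graph $H$ is rigid, and its members cover it and have at least four vertices each.

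During the closure, require a fit also to preserve the edge lengths of the current $H$. No operation changes the set of fits. For (P1), this follows from the two-point property just used. For (P2), it is (F3). For (P3), a point is determined by its distances to three non-collinear points. So if one member remains, every fit is trivial.

Suppose instead that the process stops with at least two members. By (P3) and (P1), the members are maximal cliques, and any two share at most one vertex. We construct a nontrivial fit.

**Case 1: $H$ is M-connected.** We need two observations.

*(i) If $Y$ is a maximal clique, each component $D$ of $H-Y$ has exactly two neighbours in $Y$.*

It has at least two, because $H$ is 2-connected. Suppose it has three. Attach them as leaves to a spanning tree of $D$. Some vertex $o\in D$ then has paths to the three neighbours that meet only at $o$. Extending these within $Y$ gives three internally disjoint paths from $o$ to any vertex of $Y$. By (P2), $o$ is adjacent to all of $Y$, contrary to maximality.

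*(ii) If two vertices $a,b$ separate $H$, they are adjacent.*

Suppose they are not. Split the other vertices into two nonempty sides with no edge between them, and take a circuit with an edge meeting each side. It is 2-connected, so it contains $a$ and $b$. Let its two halves, each including $a$ and $b$, have $v_1$ and $v_2$ vertices. The circuit has
$$2(v_1+v_2-2)-2=(2v_1-3)+(2v_2-3)$$
edges. Both halves are independent, so by this count both are rigid, and hence 2-connected. There are then four internally disjoint paths from $a$ to $b$, and (P2) applies, a contradiction.

Now take a member $U$ and a component $D$ of $H-U$, with neighbours $a,b\in U$. Take a shortest path from $a$ to $b$ whose interior is nonempty and lies in $D$. With the edge $ab$, it forms an induced cycle.

This cycle is a triangle. Otherwise it has two nonadjacent vertices. By (P2) and Menger's theorem, they are separated by two other vertices, one in the interior of each arc of the cycle. By (ii), those two vertices give a chord.

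Let $Y$ be a maximal clique containing the triangle. It differs from $U$ and shares two vertices with it, so it is not a member. Since members are maximal cliques, $Y$ contains no member.

Reflect $Y$ in a line. Move each component of $H-Y$ by the orientation-preserving isometry that agrees with the reflection at its two neighbours in $Y$. All edge lengths are preserved. Every member lies within one such component together with its two neighbours, so the result is a fit. It reverses the triangle and is therefore nontrivial.

**Case 2: $H$ has $k\ge2$ M-components.** Let $V_1,\dots,V_k$ be their vertex sets, and let $V$ be that of $H$. Each member lies in one M-component, by (F1). By (F1) and (F2),
$$\sum_j(2|V_j|-3)=2|V|-3 .$$
The bipartite incidence graph between components and vertices is connected. The number of its edges outside a spanning tree is therefore
$$\sum_j|V_j|-|V|-k+1=\frac{k-1}{2}.$$

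Keep $V_1$ fixed and rotate each other $V_j$ by an arbitrary angle. The spanning tree determines all translations and vertex positions. Each remaining incidence gives a mismatch in $\mathbb R^2$. This defines a smooth map
$$\Psi:(\mathbb R/2\pi\mathbb Z)^{k-1}\to\mathbb R^{k-1},$$
whose zeros are fits, and $\Psi(0)=0$.

A vector in $\ker D\Psi(0)$ gives an infinitesimal flex of $H$ that vanishes on $V_1$. By rigidity the flex is zero, and hence so are all the angular rates. Thus $D\Psi(0)$ is invertible.

The domain of $\Psi$ is compact without boundary, so $\Psi$ is not onto and its degree modulo two is zero. If the origin were its only zero, then $0$ would be a regular value with exactly one preimage, which is impossible. A second zero rotates some $V_j$ relative to $V_1$ and is a nontrivial fit. ∎
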